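# Exact Risk Beyond Gaussian Equivalence: Kernel Regression and Alignment Transitions in Wide ReLU Networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** Li and Sonthalia showed that aligning the target with a covariance spike can help or hurt least squares. They observed the same effect in ReLU networks when the spike carries a constant share of the input energy. We compute the exact limiting risk of infinitely wide ReLU networks of any depth at this spike size, and prove that alignment helps precisely on an explicit window. The standard Gaussian-equivalent formula for kernel regression turns out to be false in this regime. We prove a replacement in which the effective ridge and the overfitting coefficient are functions of the input. Its finite-sample error bound applies to every bounded kernel, every input distribution, and every target with a fourth moment. For Gaussian inputs and standard kernels, the error vanishes with the sample size, uniformly over the dimension, the covariance, and the target.

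## 1 Introduction

The effect of the input spectrum on test error is well understood for linear predictors and much less so for nonlinear ones. Li and Sonthalia [1] study inputs $x=z+a\in\mathbb R^d$, with a rank-one spike $z$ and an isotropic bulk $a$, and targets
$$y=\alpha_Z\,\beta_*^\top z+\alpha_A\,\beta_*^\top a+\varepsilon .$$
Suppose that spike and bulk have equal energy and $d/n\to c>1$. They prove that aligning $\beta_*$ with the spike helps minimum-norm least squares exactly when $1/c<\alpha_Z/\alpha_A<2-1/c$. At the same spike size, their experiments with ReLU networks also show alignment helping or hurting according to $\alpha_Z$.

Explaining this is difficult even at infinite width, where training reduces to kernel regression [2, 3]. The standard exact formula for kernel regression rests on *Gaussian equivalence*, which replaces the kernel's features by Gaussians with the same covariance. We show that one spike of this size makes that replacement invalid. This raises two questions.

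- **Q1:** What is the risk of a wide network on such data, and when does alignment help it?
- **Q2:** What determines the risk of kernel regression when Gaussian equivalence fails?

**Contributions.**

- **Exact Risk for Wide ReLU Networks:** We find the limiting risk of the interpolator at every depth and every $c>0$ (Theorem 1). This gives the beneficial window and the overfitting regimes (Corollary 1, Table 1).
- **One Formula for All Gaussian Covariances:** A single formula gives the risk of kernel ridge regression on Gaussian data and its Lipschitz images. No relation between $n$ and $d$ is required (Theorem 2).
- **The Boundary of Gaussian Equivalence:** The classical formula holds when the top eigenvalue is an $o(1/\log n)$ share of the trace. It fails for a spike with any constant share (Theorem 2).
- **A Distribution-Free Theorem:** These results follow from a finite-sample bound that involves one fourth-moment parameter (Theorem 3).

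**Kernel Regression on Spiked Data.** For bounded covariance and $n\asymp d$, kernel regression behaves like linear ridge regression [4, 5]. El Karoui [6] gave a first-order approximation of kernel matrices built from a signal plus noise of comparable size. Ghorbani et al. [7] and Ba et al. [8] determine, on a polynomial scale, which targets become learnable as spikes grow. *We obtain the exact risk when the spike has a constant share of the energy.*

**Exact Learning Curves.** The Gaussian-equivalent formula was derived heuristically [9, 10] and underlies the kernel analysis of overfitting regimes in [11]. It has been proved on the sphere [12] and under concentration assumptions on the features [13, 14]. Power-law covariances are studied in [15]. Input-dependent equations of the type used here go back to Malzahn and Opper [16], who proposed them as a replica-variational approximation. Related equivalents have been proved for subsampled matrix inverses [17] and for random features with a spike in the weights [18]. Our first-order resolvent estimate follows the leave-one-out and contraction scheme of Louart and Couillet [19]. *We prove that the input-dependent equations give the risk without assuming that quadratic forms of the features concentrate.*

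**Notation.** Primes denote independent copies, except that $\kappa'$ is a derivative. We write $\bar x=x/|x|$ and use $\preceq$ for the positive semidefinite order.

**Table 1: Spike and bulk of comparable energy.** The least squares column is from [1]. The constants $w,\Lambda>0$ are given in Corollary 1.

| | Least squares | Wide ReLU network |
|---|---|---|
| Beneficial $\alpha_Z/\alpha_A$ for $c<1$ | none | $(1-w,\,1+w)$ |
| Beneficial $\alpha_Z/\alpha_A$ for $c>1$ | $(1/c,\,2-1/c)$ | $(1-w,\,1+w)$ |
| Lower endpoint as $c\to\infty$ | $1/c$ | $\sim\Lambda/c$ |
| Noise variance factor at $c=1$ | infinite | finite |

## 2 Problem Setting

**Generalization Risk.** Let $(x_i,y_i)_{i\le n}$ be independent copies of $(x,y)$, and let $P$ be the law of $x$. Let $k(x,x')=\langle\phi(x),\phi(x')\rangle$, where $\phi$ is a measurable map into a separable Hilbert space. For $\lambda>0$, define
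$$\hat f_\lambda=\arg\min_f\sum_i(y_i-f(x_i))^2+\lambda\|f\|_k^2,\qquad \mathcal R_h(f)=\mathbb E_{x,y}\big[h(x)(y-f(x))^2\big].$$
The test weight is $h=1$ unless stated otherwise, and $\hat f_0$ is the minimum-norm interpolator.

**Data and Network Model.** We use the Gaussian case of the model in [1].

**Assumption 1 (Spiked Data).** We have $x=z+a$, where $z=\theta\zeta u$ and $u$ is a unit vector. The variables $\zeta\sim N(0,1)$, $a\sim N(0,\tau^2I_d)$ and $\varepsilon\sim N(0,\tau_\varepsilon^2)$ are independent. The target is as in Section 1, with $|\beta_*|=1$ and fixed $\rho=\beta_*^\top u$. As $n\to\infty$,
$$d/n\to c\in(0,\infty),\qquad \theta^2/(d\tau^2)\to\vartheta\in(0,\infty).$$

**Assumption 2 (Kernel Profile).** The function $\kappa(t)=\sum_j\kappa_jt^j$ has $\kappa_j\ge0$, $\kappa(1)=1$, $\kappa_1>0$ and $\sum_{j\ge3}\kappa_j>0$.

Consider a bias-free, fully connected ReLU network with at least one hidden layer. Its neural tangent kernel is proportional to $|x||x'|\kappa(\bar x^\top\bar x')$. In the infinite-width kernel regime, gradient flow from zero output converges to the interpolator of this kernel [2, 3]. Up to normalization, $\kappa$ is given by $\Theta_0=S_0=t$ and
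$$S_{l+1}=S_lA(S_l)+\tfrac1\pi\sqrt{1-S_l^2},\qquad \Theta_{l+1}=\Theta_lA(S_l)+S_{l+1},\qquad A(t)=\tfrac12+\tfrac1\pi\arcsin t .$$
All these functions have nonnegative Taylor coefficients, and those of $\Theta_l$ dominate those of $2^{1-l}tA(t)$ for $l\ge1$. So Assumption 2 holds at every depth.

**The Local Risk Formula.** For a measure $\nu$ with $\int k(x,x)\,d\nu<\infty$, put
$$k[\nu](x,x')=\Big\langle\phi(x),\Big(I+\int\phi\phi^\top d\nu\Big)^{-1}\phi(x')\Big\rangle .$$
This kernel depends only on $k$ and $\nu$, because it is the unique solution, square integrable in its first argument, of
$$k[\nu](x,x')=k(x,x')-\int k(x,\cdot)\,k[\nu](\cdot,x')\,d\nu. \tag{1}$$
Define functions $g$, $W$ and $\bar f$ by
$$\frac1{g(x)}=\lambda+\Gamma(x,x),\qquad \Gamma=k[\,n\,gP\,], \tag{2}$$
$$W(x)=h(x)+n\,g(x)^2\,\mathbb E'\big[\Gamma(x,x')^2W(x')\big], \tag{3}$$
$$\bar f(x)=n\,\mathbb E'\big[\Gamma(x,x')g(x')y'\big].$$
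The *local risk* is
$$\mathcal R_{\rm loc}=\mathbb E\big[W(x)(y-\bar f(x))^2\big].$$
Here $1/g$ is an effective ridge and $W$ is an overfitting coefficient. The function $\bar f$ minimizes $n\mathbb E[g(y-f)^2]+\|f\|_k^2$.

**Remark 1 (The Classical Formula).** Gaussian equivalence makes $g$ and $W$ constants. If $\mu_j$ are the eigenvalues of $k$ on $L^2(P)$, it predicts
$$\frac1{g_*}=\lambda+\sum_j\frac{\mu_j}{1+ng_*\mu_j},\qquad \mathcal R_{\rm GE}=\frac{\mathbb E(y-f_*(x))^2}{1-\sum_j ng_*^2\mu_j^2/(1+ng_*\mu_j)^2},$$
where $f_*$ minimizes $ng_*\mathbb E(y-f)^2+\|f\|_k^2$.

**Alignment and Overfitting Regimes.** Let $\mathcal R_c$ be the limit of $\mathcal R-\tau_\varepsilon^2$ under Assumption 1. As in [1, 11], alignment is *beneficial* if $\mathcal R_c$ decreases in $\rho^2$ and *detrimental* if it increases. Overfitting is *benign*, *tempered* or *catastrophic* according as $\lim_{c\to\infty}\mathcal R_c$ is zero, positive and finite, or infinite.

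## 3 Theoretical Results

We start with the spiked model and then remove its assumptions in two stages.

### 3.1 Wide ReLU Networks on Spiked Data

The limit is described by equations in one real variable. Let $P_\vartheta$ be the law of $s=\sqrt\vartheta\,\zeta/\sqrt{1+\vartheta\zeta^2}$, the limiting cosine between $x$ and $u$. Put
$$\dot k(s,s')=\kappa'(ss'),\qquad \delta(s)=\frac{1-\kappa(s^2)}{1-s^2}-\kappa'(s^2).$$
Let $g$ be the smallest positive solution of
$$g(s)=\frac1{\delta(s)+\Gamma(s,s)},\qquad \Gamma=\dot k[\,gP_\vartheta/c\,]. \tag{4}$$
It is obtained by iterating (4) from $g=0$. Define $W$, with $W/g\in L^2(P_\vartheta)$, and $m$ by
$$W(s)=1+\frac{g(s)^2}{c}\mathbb E'[\Gamma(s,s')^2W(s')],\qquad m(s)=\frac1c\mathbb E'[\Gamma(s,s')g(s')]. \tag{5}$$
Finally, let $V=\mathbb EW-1$ and $B=\mathbb E[W(1-m)^2]$. These numbers depend only on $(c,\vartheta,\kappa)$.

**Theorem 1 (Network Risk).** *Under Assumptions 1 and 2, $V$ and $B$ are well defined and finite, and $B>0$. For the kernel $|x||x'|\kappa(\bar x^\top\bar x')$, the excess risk $\mathcal R(\hat f_0)-\tau_\varepsilon^2$ converges in probability to*
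$$\mathcal R_c=\tau_\varepsilon^2V+\tau^2\alpha_A^2(1-\rho^2)B+\tau^2\rho^2(\alpha_Z-\alpha_A)^2(1+V).$$

The network learns the linear dependence on $u^\top x$ exactly. It learns the bulk part of the target with a coefficient $m(s)$ that varies along the spike.

As a check, formally take $\kappa(t)=t$ and $c>1$. Then (4) and (5) give $V=1/(c-1)$ and $B=1-1/c$, which recovers the least squares formula of [1].

**Corollary 1 (Alignment and Overfitting).** *Let $\alpha_A\ne0$ and $w=\sqrt{B/(1+V)}$.*

1. *Alignment is beneficial if $|\alpha_Z/\alpha_A-1|<w$ and detrimental if $|\alpha_Z/\alpha_A-1|>w$.*
2. *As $c\to\infty$, we have $w=1-\Lambda/c+o(1/c)$, where*
$$\Lambda=\mathbb E\Big[\frac{(1-s^2)\,\kappa'(ss')}{1-\kappa(s^2)}\Big]>0.$$
3. *Overfitting is benign if $\rho^2=1$ and $\alpha_Z=\alpha_A$. Otherwise it is tempered.*

**Takeaways.** The transition from detrimental to beneficial and back to detrimental alignment holds at every depth, and the window is always centered at $\alpha_Z=\alpha_A$. Unlike the least squares window, it remains open for $c\le1$.

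### 3.2 Arbitrary Covariance and Arbitrary Targets

In the next assumption, the dimension, the distribution and the kernel may all vary with $n$.

**Assumption 3 (Gaussian-Generated Inputs).** We have $k(x,x)\le1$ and $x=\Psi(\xi)$, where $\xi$ is a standard Gaussian vector of any dimension. For a fixed nondecreasing function $\chi$ with $\chi(0+)=0$,
$$\|\phi(\Psi(\xi))-\phi(\Psi(\tilde\xi))\|\le\chi(\ell_n|\xi-\tilde\xi|)$$
for all $\tilde\xi$ and all $\xi$ outside a set of probability at most $n^{-2}$.

There are two main examples.

- Let $x\sim N(0,\Sigma)$, and use the Gaussian, Laplace or Matérn kernel with bandwidth $\sqrt{\operatorname{tr}\Sigma}$. Then $\ell_n^2=\|\Sigma\|/\operatorname{tr}\Sigma\le1$ for **every** $\Sigma$.
- Under Assumption 1, use the kernel $\kappa(\bar x^\top\bar x')$. Then $\ell_n=O(1)$, because $|\bar x-\bar x'|\le2|x-x'|/|x|$ and $|x|\ge\tau\sqrt d/2$ outside an exponentially small set.

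**Theorem 2 (Gaussian-Generated Data).** *Fix $\lambda>0$. Suppose that Assumption 3 holds and that $\mathbb Ey^4=O(1)$.*

*(a) If $\ell_n=O(1)$, then $\mathbb E|\mathcal R(\hat f_\lambda)-\mathcal R_{\rm loc}|\to0$.*

*(b) If $\ell_n^2\log n\to0$, then also $\mathcal R_{\rm loc}-\mathcal R_{\rm GE}\to0$.*

*(c) Take the inputs of Assumption 1, the kernel $\kappa(\bar x^\top\bar x')$ with $\kappa$ as in Assumption 2, and independent $N(0,1)$ labels. For every $\lambda$ outside a discrete subset of $(0,\infty)$ and all sufficiently large $c$, the difference $\mathcal R(\hat f_\lambda)-\mathcal R_{\rm GE}$ converges in probability to a nonzero constant.*

Part (a) covers spikes of every size, power-law spectra, and Lipschitz images of Gaussian latent variables observed in Gaussian noise. The failure in (c) occurs even though the inputs are Gaussian and $k(x,x)$ is constant.

### 3.3 General Theorem

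Define
$$\eta=\frac1n+\sup\big\{\,n\,\mathbb Ef(x)^4\ :\ \lambda\|f\|_k^2+n\,\mathbb Ef(x)^2\le1\,\big\}.$$
Informally, $\eta$ is small unless some function of bounded norm is a bump on a set of probability about $1/n$. Such a bump lets one training point control the prediction near it.

**Theorem 3 (Generalization Risk).** *Let $n\ge2$, $\lambda>0$, $k(x,x)\le L\lambda$, $\mathbb Ey^4\le1$ and $0\le h\le1$. Then (2) has a unique positive solution, (3) has a unique bounded solution, and*
$$\mathbb E\,\big|\mathcal R_h(\hat f_\lambda)-\mathcal R_{\rm loc}\big|\le C\,\eta^{1/4},$$
*where $C$ depends only on $L$ and is polynomial in $1+L$.*

The usual proofs condition on the training set and show that the leverage of a fresh point concentrates, which forces $g$ to be constant. We fix the fresh point and show that its leverage concentrates over the training set. This needs only the fourth moments in $\eta$.

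**Remark 2 (Non-Gaussian Data).** Near-orthogonality of the features suffices, whatever the distribution. For an integer $q\ge2$,
$$\mathbb Ef^{2q}=\langle f^{\otimes2q},\mathbb E\phi^{\otimes2q}\rangle\le\|f\|_k^{2q}\big(\mathbb Ek(x,x')^{2q}\big)^{1/2}.$$
Hölder's inequality then gives
$$\eta\le n^{-1}+\big(n^2\,\mathbb E(k(x,x')/\lambda)^{2q}\big)^{1/(2q-2)}.$$

**Remark 3 (Some Condition Is Needed).** Let $x$ be uniform on $n$ points, with $k(x,x')=\mathbf 1\{x=x'\}$ and $\lambda=y=1$. Then $\eta\to1/4$. The expected risk tends to $\mathbb E(1+\mathrm{Poisson}(1))^{-2}\approx0.485$, while $\mathcal R_{\rm loc}=1/\sqrt5\approx0.447$.

## 4 Conclusion

The alignment transition of Li and Sonthalia holds for infinitely wide ReLU networks of any depth. It takes place at a spike size where the standard theory of kernel regression fails. Letting the effective ridge and the overfitting coefficient depend on the input repairs that theory for every Gaussian covariance.

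The results have three limitations. The error in Theorem 3 is additive, so it does not replace the relative bounds of [13, 14] when the risk vanishes. Exact interpolation is treated only in the spiked model. Finally, Theorem 1 concerns the kernel regime at convergence, whereas the experiments in [1] use finite width and finite training time.

## Appendix A. Proof of Theorem 3

We first show that the equations are stable (Step 1) and establish leave-out moment bounds (Step 2). We then estimate the resolvent (Step 3), adjoin the label as a feature (Step 4), and recover the risk by differentiation (Step 5).

### Step 0: Rescaling

Replace $\phi$ by $\phi/\sqrt\lambda$ and $g$ by $\lambda g$. Then $\lambda=1$ and $\|\phi\|^2\le L$. Throughout this appendix, constants are polynomial in $1+L$.

Let $T=\mathbb E\phi\phi^\top$ and $\|f\|_*^2=\langle f,(I+nT)f\rangle$. Then
$$n\mathbb E\langle f,\phi\rangle^4\le\eta\|f\|_*^4,\qquad 1/n\le\eta\le1+L.$$
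For a bounded weight $p\ge0$, write
$$B_p=n\mathbb E[p\,\phi\phi^\top],\qquad M_p=(I+B_p)^{-1}.$$
The sample resolvent is $R=(I+\sum_{i\le n}\phi_i\phi_i^\top)^{-1}$.

### Step 1: Stability of the Equations

**Lemma 1.** *On functions $v$ with values in $[1,1+L]$, define $\Phi v=1+\langle\phi,M_{1/v}\phi\rangle$. The iterates of $\Phi$ converge to its unique fixed point $1/g$, and*
$$\|v-1/g\|_\infty\le C\|v-\Phi v\|_\infty .$$
*Equation (3) has a unique bounded solution, and $0\le W\le Cg$. Here $n$ may be any positive real number.*

*Proof.* Let $q=L/(1+L)$ and $D(v,\tilde v)=\sup\max(v/\tilde v,\tilde v/v)-1$. We have $M_{1/v}\preceq(1+D)M_{1/\tilde v}$, so
$$\Phi v/\Phi\tilde v\le1+D\,(1-1/\Phi\tilde v)\le1+qD .$$
By symmetry, $D(\Phi v,\Phi\tilde v)\le qD(v,\tilde v)$. Since $D\le\|v-\tilde v\|_\infty\le(1+L)D$, it follows that
$$\|\Phi^jv-\Phi^j\tilde v\|_\infty\le(1+L)q^j\|v-\tilde v\|_\infty .$$
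This gives existence and uniqueness. Taking $\tilde v=\Phi v$ and summing over $j$ gives the stability bound.

Write (3) as $W=h+\mathcal AW$. The operator $\mathcal A$ preserves positivity, and
$$\mathcal Ag=g^2\langle\phi,(M_g-M_g^2)\phi\rangle\le g(1-g)\le qg .$$
So $\mathcal A$ is a $q$-contraction in the norm $\|W/g\|_\infty$. ∎

### Step 2: Leave-Out Bounds

Take $N$ samples with Gram matrix $K$ and label vector $\mathbf y$. Put $G=(I+K)^{-1}$ and $a=G\mathbf y$. Train without the indices in a set $S$, and let $R$ be the resulting resolvent and $\epsilon=y-\hat f(x)$ the residual. The Woodbury identity gives
$$I+(\langle\phi_i,R\phi_j\rangle)_{i,j\in S}=(G_{SS})^{-1},\qquad(\epsilon_i)_{i\in S}=(G_{SS})^{-1}a_S. \tag{6}$$
With $|S|=1$, this shows that $G_{ii}\ge1/(1+L)$. Taking $N=n+1$ and using exchangeability, it also shows that
$$\mathbb E\epsilon^2\le C\,\mathbb Ey^2. \tag{7}$$

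**Lemma 2.** *Train on $n$ samples. Let $\mathbb E'$ average over a test point, and put $\mathsf z=\mathbb E'[h\epsilon\phi]$. With $a$ defined from $N=n+2$ samples,*
$$n^2\,\mathbb E(\mathbb E'\epsilon^2)^2\le C\,\mathbb E|a|^4,\qquad n^2\,\mathbb E\langle\mathsf z,R\,\mathsf z\rangle\le C\,\mathbb E|a|^2 .$$

*Proof.* Use (6) with $S=\{i,j\}$. The determinant $\Delta=G_{ii}G_{jj}-G_{ij}^2$ is at least $(1+L)^{-2}$, and
$$\epsilon_i=(G_{jj}a_i-G_{ij}a_j)/\Delta,\qquad\langle\phi_i,R\phi_j\rangle=-G_{ij}/\Delta .$$
Consequently,
$$\epsilon_i^2\epsilon_j^2\le C\big(a_i^2a_j^2+G_{ij}^2(a_i^4+a_j^4)\big)$$
and
$$h_ih_j\epsilon_i\epsilon_j\langle\phi_i,R\phi_j\rangle=-\frac{h_ia_i}{G_{ii}^2}\,G_{ij}\,\frac{h_ja_j}{G_{jj}^2}+O\big(G_{ij}^2(a_i^2+a_j^2)\big).$$
The left sides have expectations $\mathbb E(\mathbb E'\epsilon^2)^2$ and $\mathbb E\langle\mathsf z,R\,\mathsf z\rangle$. Sum over the $N(N-1)\ge n^2$ ordered pairs, using $\sum_jG_{ij}^2\le1$ and $\|G-\operatorname{diag}G\|\le1$. ∎

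For labels $y=\langle e,\phi\rangle$ with $\|e\|\le1$, the residual is $\langle Re,\phi\rangle$ and $|a|\le1$. Hence
$$\mathbb E\|Re\|_*^4\le C,\qquad\mathbb E\langle B_hRe,RB_hRe\rangle\le C. \tag{8}$$
For general labels, $|a|\le|\mathbf y|$, so
$$\mathbb E\,\mathcal R_h(\hat f)^2\le C\,\mathbb Ey^4. \tag{9}$$

### Step 3: Estimating the Resolvent

**Lemma 3.** *If $\|e\|\le1$, then $\mathbb E(\langle e,Re\rangle-\langle e,M_ge\rangle)^2\le C\eta$.*

*Proof.* Let $R_-$ omit one sample, whose feature we call $\phi$. Put $\hat g=1/(1+\langle\phi,R_-\phi\rangle)$. Then
$$R=R_--\hat gR_-\phi\phi^\top R_-,\qquad R\phi=\hat gR_-\phi .$$
The Efron–Stein inequality [20] states that $\operatorname{Var}Z\le\sum_i\mathbb E(Z-Z_i)^2$ whenever $Z_i$ does not depend on sample $i$. Together with (8) for $n-1$ samples, it gives
$$\operatorname{Var}\langle e,Re\rangle\le n\mathbb E\langle R_-e,\phi\rangle^4\le\eta\,\mathbb E\|R_-e\|_*^4\le C\eta .$$
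The same estimate gives $\mathbb E\langle e,(R_--R)e\rangle^2\le C\eta/n$. So $\operatorname{Var}\langle e,R_-e\rangle\le C\eta$ as well.

Let $\bar R=\mathbb ER_-$ and $\bar g=1/(1+\langle\phi,\bar R\phi\rangle)$. Applying the variance bound in the direction $\phi$ gives
$$\mathbb E[(\hat g-\bar g)^2\mid\phi]\le C\eta\quad\text{for every }\phi. \tag{10}$$
Taking expectations in $RR^{-1}=I$ gives $I=\mathbb ER+n\mathbb E[\hat gR_-\phi\phi^\top]$. By independence, $\bar RM_{\bar g}^{-1}=\bar R+n\mathbb E[\bar gR_-\phi\phi^\top]$. Subtracting and multiplying by $M_{\bar g}$, we get
$$M_{\bar g}-\bar R=(\mathbb ER-\bar R)M_{\bar g}+n\mathbb E[(\hat g-\bar g)R_-\phi\phi^\top]M_{\bar g}.$$

The first term has norm at most $C/n$, because $0\le\langle e,(\bar R-\mathbb ER)e\rangle\le\mathbb E\langle R_-e,\phi\rangle^2\le C/n$. The quadratic form of the second term at $e$ is bounded in absolute value by
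$$\big(n\mathbb E\langle R_-e,\phi\rangle^2\big)^{1/2}\big(n\mathbb E[(\hat g-\bar g)^2\langle\phi,M_{\bar g}e\rangle^2]\big)^{1/2}\le C\sqrt\eta .$$
Here we used (8), (10) and $nT\preceq(1+L)M_{\bar g}^{-1}$.

Since $M_{\bar g}-\bar R$ is symmetric, its norm is at most $C\sqrt\eta$. Thus $\|1/\bar g-\Phi(1/\bar g)\|_\infty\le C\sqrt\eta$. Lemma 1 gives $\|\bar g-g\|_\infty\le C\sqrt\eta$, and hence $\|M_{\bar g}-M_g\|\le C\sqrt\eta$. We conclude that $\|\mathbb ER-M_g\|\le C\sqrt\eta$. Combining this with the variance bound proves the lemma. ∎

### Step 4: The Label as a Feature

Both $\mathcal R_h(\hat f)$ and $\mathcal R_{\rm loc}$ are nonnegative quadratic forms in the labels. The first has mean at most $C\mathbb Ey^2$ by (7). The second is at most $C\mathbb Ey^2$, since $W\le Cg$ and $\mathbb E[g(y-\bar f)^2]\le\mathbb E[gy^2]$. Also $\mathbb E[y^2\mathbf 1\{|y|>\sqrt n\}]\le1/n$. We may therefore assume $|y|\le\sqrt n$, at a cost of $C/\sqrt n$.

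Let $\psi=(\phi,y/\sqrt n)$, so that $\|\psi\|^2\le L+1$. Suppose that
$$\|f\|^2+b^2+n\mathbb E(\langle f,\phi\rangle+by/\sqrt n)^2\le1.$$
Then $\|f\|_*^2\le5$, and so $n\mathbb E(\langle f,\phi\rangle+by/\sqrt n)^4\le8(25\eta+1/n)$. Thus the parameter $\eta$ of $\psi$ is at most $C\eta$.

From now on, $R$, $T$, $B_p$ and $\|\cdot\|_*$ refer to $\psi$, and $N_p=(I+B_p)^{-1}$. The objects $M_p$, $g$ and $W$ still refer to $\phi$.

Let $e=(0,1)$, $Z=\langle e,Re\rangle$ and $\bar Z=\langle e,N_ge\rangle$. Then $\bar Z\ge1/\langle e,N_g^{-1}e\rangle\ge1/2$. The normal equations give
$$Re=Z\,(-\hat f/\sqrt n,\,1),\qquad N_ge=\bar Z\,(-\bar f/\sqrt n,\,1).$$
Therefore
$$\langle Re,B_hRe\rangle=Z^2\mathcal R_h(\hat f),\qquad\langle N_ge,B_WN_ge\rangle=\bar Z^2\mathcal R_{\rm loc}. \tag{11}$$

We also need a perturbation bound. If $p,\tilde p\ge1/C$ and $\|b\|_*\le C$, then
$$|p-\tilde p|\le C(\sigma+\langle b,\psi\rangle^2)\quad\Longrightarrow\quad\|N_p-N_{\tilde p}\|\le C(\sigma+\eta). \tag{12}$$
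Indeed, Cauchy–Schwarz gives $|\langle f,(B_p-B_{\tilde p})f\rangle|\le C(\sigma+\eta)\|f\|_*^2$. The bound then follows from the resolvent identity and $N_p,N_{\tilde p}\preceq C(I+nT)^{-1}$.

### Step 5: Differentiation

For $t\in[0,1]$, let $R_t=(R^{-1}+tB_h)^{-1}$. We have $R_t=R-tRB_hR+t^2RB_hR_tB_hR$ and $R_t\preceq R$. By (8) and (11),
$$\mathbb E\big|\langle e,R_te\rangle-Z+tZ^2\mathcal R_h(\hat f)\big|\le Ct^2. \tag{13}$$

Let $J=(I+tB_h)^{-1/2}$. Since $\|J\|\le1$, replacing $\psi$ by $J\psi$ increases neither its norm nor its parameter $\eta$. Apply Lemma 3 to the feature $J\psi$ and the vector $Je$. This gives
$$\mathbb E(\langle e,R_te\rangle-\langle e,N_{g_t+th}e\rangle)^2\le C\eta, \tag{14}$$
where $1/g_t$ is the fixed point of $\Phi_tv=1+\langle\psi,N_{1/v+th}\psi\rangle$.

We claim that, with $p=g+tW$,
$$\|N_{g_t+th}-N_p\|\le C(t^2+\eta). \tag{15}$$
Since $0\le W\le Cg$, expanding $M_p$ in $t$ and using (3) gives, uniformly in $x$,
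$$1+\langle\phi,M_p\phi\rangle=\frac1g-t\,\frac{W-h}{g^2}+O(t^2).$$
The reciprocal of this quantity is $p-th+O(t^2)$. By block inversion,
$$v:=1+\langle\psi,N_p\psi\rangle=1+\langle\phi,M_p\phi\rangle+\langle b,\psi\rangle^2,\qquad b=\frac{N_pe}{\langle e,N_pe\rangle^{1/2}} .$$
Here $\langle b,N_p^{-1}b\rangle=1$, so $\|b\|_*\le C$. It follows that
$$|1/v+th-p|\le C(t^2+\langle b,\psi\rangle^2).$$
By (12), $\|\Phi_tv-v\|_\infty\le C(t^2+\eta)$. Lemma 1 gives $\|1/v-g_t\|_\infty\le C(t^2+\eta)$, and a second use of (12) proves (15).

Expanding $N_p$ in $t$ and using (11) gives
$$\langle e,N_pe\rangle=\bar Z-t\bar Z^2\mathcal R_{\rm loc}+O(t^2).$$
At $t=0$, (14) and (15) give $\mathbb E(Z-\bar Z)^2\le C\eta$. Combining these facts with (13)–(15), we obtain
$$\mathbb E\big|Z^2\mathcal R_h(\hat f)-\bar Z^2\mathcal R_{\rm loc}\big|\le C(t+\sqrt\eta/t).$$
Take $t=\min(1,\eta^{1/4})$. By (9), replacing $Z^2$ with $\bar Z^2$ costs at most $C\sqrt\eta$. Dividing by $\bar Z^2\ge1/4$ completes the proof. ∎

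## Appendix B. Proof of Theorem 2(a) and (b)

Rescale to $\lambda=1$ as in Step 0 above, absorbing the factor into $\chi$. All notation again refers to $\phi$. Let $Q$ be the standard normal tail function. Gaussian isoperimetry [20] states that the $\sigma$-neighborhood of a set of Gaussian measure $Q(t)$ has measure at least $Q(t-\sigma)$.

**Part (a).** By Theorem 3, it suffices to show that $\eta\to0$. Fix $\epsilon>0$, and choose $\sigma>0$ with $\chi(\ell_n\sigma)\le\epsilon$ for all $n$. Let $\|f\|_*\le1$, and let $S$ be the set of nonexceptional $\xi$ at which $|f|>2\epsilon$.

On the $\sigma$-neighborhood of $S$ we have $|f|>\epsilon$. That neighborhood therefore has measure at most $1/(n\epsilon^2)=:Q(t_n)$, where $t_n\to\infty$. By isoperimetry,
$$\Pr(S)\le Q(t_n+\sigma)\le e^{-\sigma t_n}Q(t_n).$$
Hence
$$n\mathbb Ef^4\le4\epsilon^2+L^2\big(\epsilon^{-2}e^{-\sigma t_n}+1/n\big).$$
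Let $n\to\infty$ and then $\epsilon\to0$. Since this proves $\eta\to0$, part (a) holds for any bounded test weight $h\ge0$.

**Part (b).** Let $F=\langle\phi,A\phi\rangle$, where $A$ is deterministic and $\|A\|\le C$. With probability $1-O(n^{-2})$, the point $\xi$ is nonexceptional and lies within $2\sqrt{\log n}$ of both $\{F\le\operatorname{med}F\}$ and $\{F\ge\operatorname{med}F\}$. Thus $F=\mathbb EF+o(1)$ outside a set of probability $O(n^{-2})$.

Apply this to $A=M_g$ and to $A=M_gB_WM_g$. Outside such a set, $g=g_0+o(1)$ and $W=W_0+o(1)$ for scalars $g_0$ and $W_0$. The exceptional set contributes $O(1/n)$ to $B_g$ and $B_W$ in norm. Therefore, as quadratic forms,
$$M_g=(1+o(1))(I+ng_0T)^{-1},\qquad B_W=nW_0T+o(1)(I+nT).$$
Averaging (2) gives $1/g_0=1+\operatorname{tr}(TM_{g_0})+o(1)$. The contraction argument of Lemma 1 applies to this scalar equation, so $g_0=g_*+o(1)$. Averaging (3) gives
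$$W_0\big(1-ng_*^2\operatorname{tr}[(TM_{g_*})^2]\big)=1+o(1).$$

Subtract the normal equations of $\bar f$ and $f_*$, and pair the result with $\bar f-f_*$. This yields
$$\mathbb E[g(\bar f-f_*)^2]\le\mathbb E[(g-g_*)(y-f_*)(\bar f-f_*)].$$
Both $\bar f$ and $f_*$ are bounded in $L^2$ and are pointwise $O(\sqrt n)$. Since $\mathbb Ey^4=O(1)$, the exceptional set is negligible here and in $\mathcal R_{\rm loc}$. So $\mathbb E(\bar f-f_*)^2\to0$, and $\mathcal R_{\rm loc}=\mathcal R_{\rm GE}+o(1)$. ∎

## Appendix C. Proofs for the Spiked Model

### Step 0: Reduction to the Sphere

By scale invariance, take $\tau=1$. Write $x=x_uu+a_\perp$, and let $p=d-1$. Conditioning $u^\top a$ on $x_u$ gives
$$y=b_ux_u+b\,\hat\beta^\top a_\perp+\tilde\varepsilon .$$
Here $b_u=O(1)$, $b^2=\alpha_A^2(1-\rho^2)$, and $\hat\beta\perp u$ is a unit vector. The Gaussian $\tilde\varepsilon$ is independent of $x$, and its variance tends to $\sigma^2=\tau_\varepsilon^2+\rho^2(\alpha_Z-\alpha_A)^2$. We must show that
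$$\mathcal R(\hat f_0)\to\sigma^2(1+V)+b^2B.$$

Write $\bar x=su+r\omega$, where $r=\sqrt{1-s^2}$, and let $H=|x|^2/d$. The direction $\omega$ is uniform on $S^{p-1}$ and independent of $(s,H)$. The law $P_n$ of $s$ converges weakly to $P_\vartheta$, which has support $[-1,1]$. Moreover, $Hr^2=|a_\perp|^2/d\to1$, and each moment of $1/r$ is eventually bounded.

By homogeneity, the risk equals the $H$-weighted risk of the interpolator for the kernel $\kappa(\bar x^\top\bar x')$ with labels $y/\sqrt H$. We use this normalized kernel from now on. The labels split as
$$y/\sqrt H=b_u\sqrt d\,s+\bar y,\qquad\bar y=b\sqrt d\,r\,\hat\beta^\top\omega+\tilde\varepsilon/\sqrt H .$$
Steps 1–4 treat $\bar y$. Step 5 shows that the first term contributes no error.

With $t=\omega^\top\omega'$, the binomial theorem gives
$$\kappa(ss'+rr't)=\sum_{l\ge0}a_l(s,s')t^l,\qquad a_l=\sum_{j\ge l}\kappa_j\binom jl(ss')^{j-l}(rr')^l .$$
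Each $a_l$ is a continuous positive semidefinite kernel. The series $\sum_l|a_l|$ converges uniformly and is at most $1$. We have $a_0=\kappa(ss')$, $a_1=rr'\kappa'(ss')$, and
$$r^2\delta(s)=\sum_{l\ge2}a_l(s,s)\ge\sum_{l\ge3}a_l(s,s)=\sum_j\kappa_j\Pr(\mathrm{Bin}(j,r^2)\ge3)\ge r^6/C. \tag{16}$$

### Step 1: The Limit at Positive Ridge

Fix $\lambda>0$ and a continuous weight $h(s)\ge0$ on $[-1,1]$. By Appendix B, it suffices to find the limit of $\mathcal R_{\rm loc}$. By uniqueness and rotation invariance, the solutions $g_n,W_n$ of (2) and (3) depend only on $s$.

Split the kernel into spherical harmonics of degree $0$, degree $1$, and degree at least $2$:
$$\kappa(ss'+rr't)=k_0(s,s')+k_1(s,s')\,t+k_2,$$
$$k_0=\sum_la_l\,\mathbb Et^l,\qquad k_1=\sum_la_l\,p\,\mathbb Et^{l+1}.$$
All three parts are positive semidefinite. The numbers $\mathbb Et^l$ and $p\,\mathbb Et^{l+1}$ lie in $[0,1]$, and they tend to $\mathbf 1\{l=0\}$ and $\mathbf 1\{l=1\}$ respectively. So $k_0\to a_0$ and $k_1\to a_1$ uniformly. The operator of $k_2$ has trace at most $1$ and multiplicities $\Omega(d^2)$, so its norm is $O(d^{-2})$.

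Weights that depend only on $s$ preserve the orthogonality of the three parts. The kernel in (2) is therefore $\Gamma_0+\Gamma_1t+\Gamma_2$, with
$$\Gamma_0=k_0[ng_nP_n],\qquad\Gamma_1=k_1[(n/p)g_nP_n].$$
The norm bound on $k_2$ gives $\Gamma_2(x,x)\to r^2\delta(s)$ and $n\mathbb E'\Gamma_2^2\to0$, uniformly.

For the degree-zero part,
$$\Gamma_0(s,s)=\sup\Big\{f(s)^2:\ \|f\|_{k_0}^2+n\int g_nf^2\,dP_n\le1\Big\}.$$
These functions $f$ are equicontinuous, and every fixed subinterval of $[-1,1]$ has $P_n$-mass bounded below. So $\Gamma_0(s,s)\to0$ uniformly. Consequently $n\mathbb E'[\Gamma_0^2W_n']\le C\Gamma_0(s,s)\to0$.

The functions $g_n$, $W_n$ and $\Gamma_1$ are uniformly bounded and equicontinuous, because they are built from $h$ and bounded bilinear forms of equicontinuous features. By (1), every subsequential uniform limit satisfies
$$\frac1{\bar g}=\lambda+r^2\delta+\bar\Gamma(s,s),\qquad\bar\Gamma=a_1[\bar gP_\vartheta/c],\qquad\bar W=h+\frac{\bar g^2}c\,\mathbb E'[\bar\Gamma^2\bar W']. \tag{17}$$
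This system has a unique solution, by Lemma 1 applied to the features of $a_1$ divided by $\sqrt{\lambda+r^2\delta}$. So the whole sequence converges.

Put $g_\lambda=r^2\bar g$, $\Gamma_\lambda=\bar\Gamma/(rr')$ and $W_\lambda=r^2\bar W$. These solve (4) and (5), with $\delta$ replaced by $\delta+\lambda/r^2$ and the constant $1$ in (5) replaced by $r^2h$. Define $m_\lambda$ as in (5). Since $\mathbb E'[t\,\hat\beta^\top\omega']=\hat\beta^\top\omega/p$,
$$\bar f=b\sqrt d\,\hat\beta^\top\omega\cdot\frac np\int\Gamma_1(s,s')g_n(s')r'\,dP_n(s').$$
The last factor converges uniformly to $rm_\lambda(s)$. Also $\mathbb E|1/H-r^2|\to0$. Hence, for the labels $\bar y$,
$$\mathcal R_h(\hat f_\lambda)\to\sigma^2\,\mathbb EW_\lambda+b^2\,\mathbb E[W_\lambda(1-m_\lambda)^2]\quad\text{in }L^1. \tag{18}$$

### Step 2: A Lower Bound on the Gram Matrix

Give the test point index $0$, and let $K$ be the Gram matrix of all $N=n+1$ points. Let $\Omega$ be the event that, for all $i\ne j$,
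$$|\omega_i^\top\omega_j|\le d^{-2/5},\qquad|H_ir_i^2-1|\le d^{-2/5},\qquad|x_{u,i}|\le\sqrt d\log d .$$
Its complement has probability smaller than every power of $1/n$.

Consider the part $\sum_{l\ge3}a_lt^l$ of $K$. After its diagonal is normalized to $1$, Cauchy–Schwarz bounds its off-diagonal entries by $d^{-6/5}=o(1/n)$ on $\Omega$. The rest of $K$ is positive semidefinite. Gershgorin's theorem and (16) therefore give
$$K\succeq D/C\quad\text{on }\Omega,\qquad D=\operatorname{diag}(r_i^6). \tag{19}$$
In particular, $\|K^{-1}\|$ and $\max_iH_i$ are polylogarithmic on $\Omega$.

When the training points alone satisfy these conditions, the fitted functions are bounded by a polylogarithmic multiple of the norm of the label vector. The labels have polynomially bounded moments. By Cauchy–Schwarz, test points for which $\Omega$ fails then contribute $o(1)$ to the expected risks. We may therefore work with $\mathbb E_\Omega=\mathbb E[\mathbf 1_\Omega\,\cdot\,]$.

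### Step 3: Removing the Ridge

For $\lambda\in[0,1]$, let $G^\lambda=(K+\lambda I)^{-1}$. Then $G^\lambda_{00}\ge1/(1+\lambda)$, and the test residual is
$$\epsilon_\lambda=\bar y_0-\sum_{i\ge1}\gamma_i^\lambda\bar y_i,\qquad\gamma_i^\lambda=-G_{0i}^\lambda/G_{00}^\lambda .$$
By (19), the matrix $D^{1/2}G^\lambda D^{1/2}$ has bounded norm, so its rows have bounded length. Exchangeability and the inequality $2xy\le x^2+y^2$ give, for each fixed $q\ge0$,
$$\mathbb E_\Omega\sum_i(r_0r_i)^{-q}(\gamma_i^\lambda)^2\le C\,\mathbb Er^{-2q-12}\le C_q. \tag{20}$$

The vector $\gamma^\lambda$ attains the minimum in
$$U_\lambda=\min_\gamma\Big\|\phi_0-\sum_i\gamma_i\phi_i\Big\|^2+\lambda|\gamma|^2=\frac1{G_{00}^\lambda}-\lambda\le1 .$$
Put $\Delta=\gamma^\lambda-\gamma^0$. By Pythagoras,
$$\Big\|\sum_i\Delta_i\phi_i\Big\|^2\le U_\lambda-U_0\le2(G_{00}^0-G_{00}^\lambda).$$
Exchangeability and (19) then give
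$$\mathbb E_\Omega\Big\|\sum_i\Delta_i\phi_i\Big\|^2\le\frac{2\lambda}N\,\mathbb E_\Omega\operatorname{tr}K^{-2}\le C\lambda,\qquad\mathbb E_\Omega\sum_ir_i^6\Delta_i^2\le C\lambda. \tag{21}$$

The weights $\gamma^\lambda$ and the event $\Omega$ are invariant under rotations fixing $u$. When computing expectations, we may therefore take $\hat\beta$ to be uniformly random. On $\Omega$, averaging over $\hat\beta$ and the noise gives
$$\mathbb E_{\hat\beta,\tilde\varepsilon}\Big(\sum_iv_i\bar y_i\Big)^2\le C\Big|\sum_iv_i\bar x_i\Big|^2+C|v|^2\le\frac C{\kappa_1}\Big\|\sum_iv_i\phi_i\Big\|^2+C|v|^2 .$$
Apply this with $v=(1,-\gamma^\lambda)$ and with $v=(0,\Delta)$. Using (20), (21) and Cauchy–Schwarz, we obtain
$$\mathbb E_\Omega[r_0^{-4}\epsilon_\lambda^2]\le C,\qquad\mathbb E_\Omega[r_0^{-2}(\epsilon_\lambda-\epsilon_0)^2]\le C\sqrt\lambda .$$

Now choose $h=\min(r^{-2},1/\lambda)$, so that $0\le r^{-2}-h\le\lambda r^{-4}$. It follows that
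$$\mathbb E_\Omega\big|H_0\epsilon_0^2-h(s_0)\epsilon_\lambda^2\big|\le C\lambda^{1/4}+o(1). \tag{22}$$

### Step 4: The Equations at Zero Ridge

By (16), $1/\delta\le Cr^{-4}$. Also $\kappa'(s^2)\le r^{-2}$ and $\delta\le r^{-2}$. Hence $g$, $1/g$, $m$ and $\Gamma(s,s)$ are bounded by multiples of fixed powers of $1/r$. The same is true of their versions for $\lambda\le1$, uniformly in $\lambda$. All such powers are $P_\vartheta$-integrable, which justifies the limits below by dominated convergence.

The right side of (4) is increasing in $g$. So the iterates from $0$ increase to the smallest solution $g$. Comparing iterates shows that $g_\lambda\le g$ and that $g_\lambda$ increases as $\lambda\downarrow0$. Its limit solves (4) and therefore equals $g$. It follows that $\Gamma_\lambda\to\Gamma$ and $m_\lambda\to m$ pointwise.

Equation (5) reads $(I-\mathcal B)(W/g)=1/g$, where $\mathcal B$ has the symmetric nonnegative kernel $c^{-1}g(s)\Gamma(s,s')^2g(s')$. This operator is Hilbert–Schmidt, and
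$$\mathcal B1\le g(s)\Gamma(s,s)=1-g\delta<1 .$$
Integrating this inequality against a nonnegative top eigenfunction shows that $\|\mathcal B\|<1$. Hence $W$ exists and is unique, $W\ge1$, and $V$ and $B$ are finite.

The corresponding operators $\mathcal B_\lambda$ converge to $\mathcal B$ in Hilbert–Schmidt norm. With $h$ as in Step 3, we get $W_\lambda/g_\lambda\to W/g$ in $L^2$. So the right side of (18) tends to $\sigma^2(1+V)+b^2B$ as $\lambda\downarrow0$. By (22), this is the limit in probability of the risk for the labels $\bar y$.

Finally, (1) gives $m=c^{-1}\mathbb E'[\dot k(\cdot,s')g(s')(1-m(s'))]$. If $m=1$ almost everywhere, the right side would vanish, which is a contradiction. Thus $B>0$.

### Step 5: The Spike Component

It remains to treat the labels $b_u\sqrt d\,s$. Let $\alpha=K^{-1}(s_i)_{0\le i\le n}$. For the labels $s$, the test residual is $\alpha_0/G_{00}^0$, which is at most $|\alpha_0|$ in absolute value. By exchangeability, and since $H_0$ is polylogarithmic on $\Omega$, it suffices to show that $\mathbb E_\Omega|\alpha|^2$ is polynomially small.

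Use the feature map $\phi=\bigoplus_j\sqrt{\kappa_j}\,\bar x^{\otimes j}$. Let $f_u$ be the vector $u/\sqrt{\kappa_1}$ in the block $j=1$, so that $\langle f_u,\phi\rangle=s$. With $\epsilon=n^{-1/7}$, define
$$\pi(s)=\frac{s\,\mathbf 1\{|s|\le\epsilon\}}{\kappa_1\,\mathbb E[s^2\mathbf 1\{|s|\le\epsilon\}]}.$$
Since $\Pr(\epsilon/2\le|s|\le\epsilon)\ge\epsilon/C$, we have $\mathbb E\pi^2\le C\epsilon^{-3}$. The moment $\mathbb E[\pi s^j]$ vanishes for even $j$, equals $1/\kappa_1$ for $j=1$, and lies in $[0,\epsilon^2/\kappa_1]$ for odd $j\ge3$. Also $|k_0-a_0|\le1/p$. Therefore
$$\|f_u-\mathbb E[\pi\phi]\|^2=-\frac1{\kappa_1}+\mathbb E[\pi(s)\pi(s')k_0(s,s')]\le C(\epsilon^4+\epsilon^{-3}/n).$$
Setting $\tilde\alpha_i=\pi(s_i)/N$, we obtain
$$\mathbb E\Big\|f_u-\sum_i\tilde\alpha_i\phi_i\Big\|^2+\mathbb E|\tilde\alpha|^2\le Cn^{-4/7}.$$
The vector $\sum_i\alpha_i\phi_i$ is the projection of $f_u$ onto the span of the $\phi_i$. Hence
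$$(\alpha-\tilde\alpha)^\top K(\alpha-\tilde\alpha)\le\Big\|f_u-\sum_i\tilde\alpha_i\phi_i\Big\|^2.$$
By (19), $\mathbb E_\Omega|\alpha|^2\le n^{-4/7}(\log n)^C$. The residual is linear in the labels, so Theorem 1 follows. ∎

### Proof of Corollary 1

The coefficient of $\rho^2$ in $\mathcal R_c$ is $\tau^2[(\alpha_Z-\alpha_A)^2(1+V)-\alpha_A^2B]$. This proves part 1.

The dominating bounds of Step 4 are uniform for $c\ge1$, and they also apply to $cm$. As $c\to\infty$, we therefore have
$$\Gamma\to\dot k,\qquad g\to g_\infty=\frac{1-s^2}{1-\kappa(s^2)},\qquad\|\mathcal B\|\to0,\qquad cm\to\mathbb E'[\kappa'(ss')g_\infty(s')].$$
So $V\to0$, $B\to1$, and
$$w^2=\frac{\mathbb E[W(1-m)^2]}{\mathbb EW}=1-\frac{2\Lambda}c+o(1/c).$$
Since $P_\vartheta$ is symmetric and $g_\infty$ is even,
$$\Lambda=\sum_{j\ge1}j\kappa_j\,\mathbb E[s^{j-1}]\,\mathbb E[s^{j-1}g_\infty]\ge\kappa_1\mathbb Eg_\infty>0.$$
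This proves part 2. Finally, $\mathcal R_c\to\tau^2\alpha_A^2(1-\rho^2)+\tau^2\rho^2(\alpha_Z-\alpha_A)^2$, which proves part 3. ∎

### Proof of Theorem 2(c)

For independent labels, $\bar f=f_*=0$. By Step 1, the risk tends to $\mathbb E\bar W$, where $\bar W$ solves (17) with $h=1$.

The two sums in Remark 1 equal $\mathbb E\,k[ng_*P](x,x)$ and $ng_*^2\,\mathbb E\,k[ng_*P](x,x')^2$. The decomposition of Step 1 applies equally to a constant weight. It gives
$$\mathcal R_{\rm GE}\to\Big(1-\frac{g_*^2}c\,\mathbb E\Gamma_*(s,s')^2\Big)^{-1},$$
where now $\Gamma_*=a_1[g_*P_\vartheta/c]$ and $1/g_*=\lambda+\mathbb E[r^2\delta+\Gamma_*(s,s)]$.

As $c\to\infty$, both $\bar\Gamma$ and $\Gamma_*$ tend uniformly to $a_1$. Hence $c$ times the difference between the two limiting risks tends to
$$\mathbb E\Big[a_1(s,s')^2\Big(\frac1{(\lambda+1-\kappa(s^2))^2}-\frac1{(\lambda+1-\mathbb E\kappa(s^2))^2}\Big)\Big].$$
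This expression is analytic in $\lambda>0$. Suppose it vanished identically. Expanding at $\lambda=\infty$ would then show that $\kappa(s^2)$ is constant under the measure $\mathbb E'[a_1(s,s')^2]\,P_\vartheta(ds)$. That measure has positive density on $(-1,1)$, and $\kappa$ is strictly increasing on $[0,1]$, so this is impossible. The zeros therefore form a discrete set, and the claim holds for every other $\lambda$. ∎
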